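# A Short Proof of the Structure Theorems for Multi-Source Peak Age of Information in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Gong studied the weighted average peak age of information (PAoI) of generate-at-will sources that share a channel and an edge server. Transmission and computation times are independent i.i.d. sequences with densities and finite means. Their main result is that a scheduler matters only through its scheduling frequencies. A random scheduler is therefore optimal, and it is best paired with fixed thresholds for a non-preemptive server and with transmission-aware thresholds for a preemptive one. We give a short, self-contained proof, both for the long-run sample average of the peaks and for the ratio of expectations used in their proofs. One lemma reduces both systems to the same finite-dimensional minimization, and the two samplers then follow from linearity and from a monotone rearrangement. For the non-preemptive server we assume, as the original argument does implicitly, that the next source is chosen by the time the current packet enters service. An example shows that the result is false without this assumption.

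**Index Terms.** Peak age of information, mobile edge computing, multi-source scheduling, preemption, rearrangement.

## I. Introduction

In mobile edge computing (MEC), a status update becomes useful only after it has been both transmitted and processed. Freshness at the destination is measured by the age of information (AoI), the time since the newest delivered update was generated [2]. The peak AoI (PAoI) is the age just before a delivery [3].

Zhu and Gong [1] minimize the weighted average PAoI of $M$ sources that share one channel and one edge server. A scheduler decides which source sends next, and a sampler decides when. Sampling early overlaps transmission with computation, but the new packet may then have to wait, or may preempt its predecessor. The sources are therefore coupled, and a policy may use the entire history.

The proof in [1] removes this freedom in stages. It re-indexes packets in each of the two systems, eliminates idle time by shifting, and eliminates the history by two chains of conditional inequalities. In the preemptive system it finally eliminates randomization by a Markov decision process argument, for which it refers to [4].

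We replace these stages by one observation. Each packet contributes three numbers to the PAoI: the time it consumes, its system time, and whether it is delivered. Under every feasible policy, the averages of these numbers for each source approach one compact convex set in $\mathbb R^3$. This set does not depend on the scheduler, so it only remains to minimize an explicit function over it.

### A. Main Results

We use the model of [1], with independent i.i.d. delays that have densities and finite means. PAoI is the long-run average (3), or the ratio of expectations in Remark 1. In the non-preemptive system, the next source is chosen by the time the current packet enters service (Assumption 1).

- In both systems, the PAoI values attainable by a scheduler with frequency vector $\mathbf f$ form an interval $[V(\mathbf f),\infty]$ that depends only on $\mathbf f$ (Theorem 1). Hence a random scheduler is optimal (Corollary 1).
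- For any positive frequency vector, one threshold per source is optimal without preemption (Theorem 2). With preemption, one function of the transmission time per source is optimal, and it can be taken bounded and nonincreasing (Theorem 3).
- Without Assumption 1, Theorem 1 and Corollary 1 fail in the non-preemptive system (Proposition 1).

Theorems 1–3 and Corollary 1 correspond to the statements with the same numbers in [1]. We use no result of [1] or [4]. Beyond basic analysis, we need the strong law of large numbers, for i.i.d. variables and for bounded martingale differences, and Helly's selection theorem.

### B. Related Work

**Single Source:** Champati *et al.* [5] studied fixed preemption thresholds for minimizing PAoI with one server. Zhu and Gong [4] obtained the two sampler structures for a single source with both transmission and computation. Li, İnce and Uysal [6] treat optimal preemption for time-average age costs by dynamic programming.

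**Multiple Sources:** Talak, Karaman and Modiano [7] showed that the peak age in a slotted network depends only on the link activation frequencies, so that a stationary randomized policy is optimal. Kadota *et al.* [8] derived square-root scheduling probabilities from the Cauchy–Schwarz inequality, and Akar *et al.* [9] gave a square-root law for PAoI. For the MEC model, the only earlier proof we know is that of [1]. The monotonicity in Theorem 3 was observed numerically there.

**Proof Techniques:** We keep two ideas from [1]: telescoping the inter-generation times, and tying a sampling rule to the $k$-th packet of a source. Describing long-run performance by a convex hull of one-step means is standard for renewal systems [10]. The rearrangement inequality is classical [11, Ch. X], and we prove the case we need. Using an atomless observation to remove randomization goes back to [12].

## II. System Model and Problem Formulation

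### A. System Model

Packet $i$ is generated at time $s_i$ by source $m_i\in\{1,\dots,M\}$. It has transmission time $T_i$, waiting time $W_i$ and computation time $C_i$, and it enters service at $b_i=s_i+T_i+W_i$. The sequences $(T_i)$ and $(C_i)$ are independent, and each is i.i.d. and positive with a density and a finite mean. We write $T,C$ for independent generic copies. Packet $0$, with $s_0=W_0=0$, only starts the system.

Packet $i+1$ is generated at time $b_i+U_i$, where $0\le U_i<\infty$. The inter-generation time is thus $Z_i=T_i+W_i+U_i$. There are two server settings.

1. *Non-preemptive.* Every packet is delivered, and $W_{i+1}=(C_i-U_i-T_{i+1})^+$.
2. *Preemptive.* No packet waits, and packet $i$ is delivered if and only if $C_i\le U_i+T_{i+1}$.

A delivered packet reaches the destination at $r_i=b_i+C_i$.

A policy $d=(\xi,\pi)$ consists of a scheduler $\xi$, which chooses the $m_i$, and a sampler $\pi$, which chooses the $U_i$. Both are causal: their decisions are measurable functions of past observations and of private randomness $R$, which is independent of the delays.

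After $b_i$, the sampler learns nothing new until packet $i$ finishes. Let $\Theta_i\in[0,\infty]$ be the time it would wait if packet $i$ stayed in service. This *threshold* is determined at time $b_i$, and

$$U_i=\Theta_i\ \text{ if } C_i>\Theta_i,\qquad U_i\ge C_i\ \text{ otherwise.}\tag{1}$$

Consequently $U_i$ may be replaced by $\Theta_i$ in both the waiting time and the delivery condition. The total idle time before $s_N$ is

$$I_N=\sum_{i=0}^{N-1}\big(U_i-\min\{C_i,\Theta_i\}\big)\ \ge 0.\tag{2}$$

**Assumption 1.** In the non-preemptive system, $m_{i+1}$ is chosen and made known to the sampler by time $b_i$.

The choice may depend on the whole history up to $b_i$. Appendix A of [1] uses this assumption without stating it: the threshold is selected according to the next source, and the current computation time is treated as independent of that source. In the preemptive system no such assumption is needed, and $m_i$ may depend on everything observed up to $s_i$. We call a causal policy *feasible* if it satisfies Assumption 1 where that applies.

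### B. Problem Formulation

Let $i_1<i_2<\cdots$ index the delivered packets of source $m$, and put $i_0=0$. The $k$-th peak of this source is $P_k^m=r_{i_k}-s_{i_{k-1}}$. Given positive weights $w_m$ with sum one, we minimize

$$\bar P_d=\mathbb E\Big[\sum_{m=1}^M w_m\bar P^m\Big],\qquad \bar P^m=\limsup_{n\to\infty}\frac1n\sum_{k=1}^nP_k^m,\tag{3}$$

over feasible policies. We set $\bar P^m=\infty$ if source $m$ has only finitely many deliveries.

Ref. [1] writes the objective with limits and expectations in several orders and treats these forms as equal. We take the limit along sample paths, as in [7]. Remark 1 covers the ratio of expectations with which the proofs in [1] compute.

Let $f_m^N$ be the fraction of packets $1,\dots,N$ that come from source $m$. A scheduler *has frequency vector* $\mathbf f$ if, whichever sampler is used,

$$f_m^N\to f_m\quad\text{almost surely, for every } m.\tag{4}$$

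### C. Symbol Definitions for Each Packet

To packet $i\ge1$ we attach a *control* $u_i$, a block $\omega_i$ of three delays, a time charge $Y_i$, a delivered system time $A_i$, and a delivery indicator $D_i$.

| | Non-preemptive | Preemptive |
|---|---|---|
| $u_i$ | the number $\Theta_{i-1}$ | $\Theta_i$ as a function of $T_i$, with $R$ and earlier delays fixed |
| $\omega_i$ | $(C_{i-1},T_i,C_i)$ | $(T_i,C_i,T_{i+1})$ |
| $Y_i$ | $\min\{C_{i-1},u_i\}+T_i+W_i$ | $T_i+\min\{C_i,u_i(T_i)\}$ |
| $A_i$ | $T_i+W_i+C_i$ | $(T_i+C_i)D_i$ |
| $D_i$ | $1$ | $\mathbf 1\{C_i\le u_i(T_i)+T_{i+1}\}$ |

In the non-preemptive column, $W_i=(C_{i-1}-u_i-T_i)^+$. In both systems, therefore, $(Y_i,A_i,D_i)$ is a fixed function of $(u_i,\omega_i)$. Each of its entries lies in $[0,X_i]$, where $X_i$ is one plus the sum of the delays in $\omega_i$.

A deterministic control $u$ is a point of $[0,\infty]$ in the non-preemptive system, and a Borel map $(0,\infty)\to[0,\infty]$ in the preemptive system. Let

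$$v(u)=\big(y(u),a(u),p(u)\big)$$

be the mean of $(Y_i,A_i,D_i)$ under $u$. Let $\mathcal K\subset\mathbb R^3$ be the closed convex hull of all the $v(u)$. It is compact, and $y\ge\mathbb E[T]>0$ on it.

Finally, let $v_m^N=(y_m^N,a_m^N,p_m^N)\in\mathcal K$ be the average of $v(u_i)$ over the packets $1\le i\le N$ of source $m$. If there are none, take any point of $\mathcal K$.

## III. Optimal Scheduler and Sampler

We first reduce both systems to a minimization over $\mathcal K^M$, which settles the choice of scheduler. We then show that one control per source attains the minimum.

### A. Optimal Scheduler

For a probability vector $\mathbf f$ and points $v_m=(y_m,a_m,p_m)\in\mathcal K$, define

$$J(\mathbf f,\mathbf v)=\sum_{m=1}^M w_m\,\frac{\sum_l f_ly_l+f_ma_m}{f_mp_m},\qquad V(\mathbf f)=\min_{\mathbf v\in\mathcal K^M}J(\mathbf f,\mathbf v).\tag{5}$$

The numerators are at least $\mathbb E[T]$. Hence $J$ is continuous as a map into $(0,\infty]$, and the minimum exists. The next lemma links $J$ to the PAoI.

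**Lemma 1.** *Under any feasible policy, almost surely, $\bar P^m=\limsup_{N}Q_m(N)$, where*

$$Q_m(N):=\frac{s_N+\sum_{i=1}^N\mathbf 1\{m_i=m\}A_i}{\sum_{i=1}^N\mathbf 1\{m_i=m\}D_i}.\tag{6}$$

*Moreover, dividing the numerator and the denominator by $N$ gives*

$$Q_m(N)=\frac{I_N/N+\sum_l f_l^Ny_l^N+f_m^Na_m^N+o(1)}{f_m^Np_m^N+o(1)}.\tag{7}$$

*Proof.* See Appendix A.

**Theorem 1.** *Consider the preemptive system, or the non-preemptive system under Assumption 1. If a scheduler $\xi$ has frequency vector $\mathbf f$, then*

$$\{\bar P_{(\xi,\pi)}:\pi\text{ a causal sampler}\}=[V(\mathbf f),\infty].$$

*In particular, if $\xi_1$ and $\xi_2$ have the same frequency vector, then for every sampler $\pi$ there is a sampler $\pi'$ with $\bar P_{(\xi_2,\pi')}=\bar P_{(\xi_1,\pi)}$.*

*Proof.* See Appendix B.

**Definition 1 (Random Scheduler).** The random scheduler with vector $\mathbf f$ draws the $m_i$ i.i.d. from $\mathbf f$, independently of the delays.

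**Corollary 1.** *In either system, a random scheduler with positive frequencies, paired with a suitable sampler, is optimal among all feasible policies. This includes policies whose frequencies do not converge.*

*Proof.* By compactness, $J$ has a global minimizer $(\mathbf f^*,\mathbf v^*)$. The minimum is finite, since infinite thresholds give $p=1$. Hence every $f_m^*>0$. Inequality (12) in Appendix B shows that every feasible policy has $\bar P_d\ge V(\mathbf f^*)$. By Theorem 1, the random scheduler with vector $\mathbf f^*$ attains this value. ∎

**Remark 1.** Our results also hold if $\bar P^m$ is defined as the upper limit of the expected numerator of (6) divided by the expected denominator. For that ratio, (7) follows by taking expectations in (10) and (11) of Appendix A. The quantities $I_N$, $f_m^N$ and $f_m^Nv_m^N$ are replaced by their means, and the new $v_m^N$ still lies in $\mathcal K$ by convexity. Appendix B then applies, with bounded convergence in Steps 2 and 3. The remaining arguments are unchanged.

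### B. Optimal Sampler

Fix a scheduler with positive frequency vector $\mathbf f$, for example a random one. Suppose the sampler never idles and gives every packet of source $m$ the same control $u^m$. By Lemma 1,

$$\bar P_d=J\big(\mathbf f,(v(u^1),\dots,v(u^M))\big).\tag{8}$$

It is therefore enough to find a minimizer in (5) of this form.

**Theorem 2.** *In the non-preemptive system under Assumption 1, let the scheduler have positive frequency vector $\mathbf f$. There are thresholds $\theta^1,\dots,\theta^M\in[0,\infty]$ such that the sampler*

$$Z_i=T_i+W_i+\min\{C_i,\theta^{m_{i+1}}\}$$

*attains $V(\mathbf f)$, and so is optimal among causal samplers.*

*Proof.* See Appendix C.

The endpoints $0$ and $\infty$ are allowed, as in the single-source problem [4].

**Theorem 3.** *In the preemptive system, let the scheduler have positive frequency vector $\mathbf f$. There are bounded nonincreasing functions $g^1,\dots,g^M:(0,\infty)\to[0,\infty)$ such that the sampler*

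$$Z_i=T_i+\min\{C_i,g^{m_i}(T_i)\}$$

*attains $V(\mathbf f)$, and so is optimal among causal samplers.*

*Proof.* See Appendix D.

Both samplers satisfy $Z_i\le T_i+W_i+C_i$. The optimality of continuous working samplers [1, Lemma 1] therefore needs no separate argument. With the random scheduler of Corollary 1, both samplers are optimal among all feasible policies.

## IV. Parameter Optimizations

The optimal frequencies can also be read from (5). For fixed $\mathbf v$ with all $p_m>0$,

$$J(\mathbf f,\mathbf v)=\Big(\sum_m\frac{w_m}{f_mp_m}\Big)\Big(\sum_mf_my_m\Big)+\sum_m\frac{w_ma_m}{p_m}.$$

By the Cauchy–Schwarz inequality, the product is at least $\big(\sum_m\sqrt{w_my_m/p_m}\big)^2$. Equality holds exactly when

$$f_m\propto\sqrt{\frac{w_m}{p_my_m}}.\tag{9}$$

This recovers the frequency formulas of [1, Lemmas 2 and 3].

## V. A Numerical Example

Without Assumption 1, a non-preemptive scheduler can check whether the server is busy before it names the source. It can then move waiting time to the less important source.

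**Proposition 1.** *Consider the non-preemptive system with $M=2$, weights $(2/3,1/3)$, $T$ uniform on $(0,1)$ and $C$ uniform on $(0,4)$. Some causal policy that chooses $m_i$ at time $s_i$ has the same frequencies as an optimal random scheduler, but strictly smaller PAoI than any random scheduler with any causal sampler.*

*Proof.* See Appendix E.

Thus Assumption 1 cannot be dropped from Theorem 1 or Corollary 1, here or in [1].

## VI. Conclusions

The structure theorems of [1] follow from the single formula (7), provided that a non-preemptive scheduler names the next source by the start of the current service. The scheduler enters the resulting minimization only through its frequencies. Without preemption the objective is linear, which gives fixed thresholds. With preemption, assigning the longest thresholds to the shortest transmission times gives deterministic nonincreasing sampling functions.

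## Appendix

### A. Proof of Lemma 1

**Step 1: Telescoping.** Since $P_k^m=s_{i_k}-s_{i_{k-1}}+A_{i_k}$, the first $n$ peaks sum to $S_n=s_{i_n}+\sum_{k=1}^nA_{i_k}$. Hence

$$S_n/n\le Q_m(N)\le S_{n+1}/n\qquad\text{for } i_n\le N<i_{n+1},$$

which gives $\bar P^m=\limsup_NQ_m(N)$. If there are only finitely many deliveries, both sides are infinite, because $s_N\to\infty$.

Next, $s_N-I_N=\sum_{i=0}^{N-1}(T_i+W_i+\min\{C_i,\Theta_i\})$. This differs from $\sum_{i=1}^NY_i$ only in its end terms, so

$$\Big|s_N-I_N-\sum_{i=1}^NY_i\Big|\le T_0+C_0+X_N.\tag{10}$$

The right side is $o(N)$ almost surely, since the $X_N$ are identically distributed and integrable. This step does not use Assumption 1.

**Step 2: Averaging.** List the delays as $T_0,C_0,T_1,C_1,\dots$. Let $\mathcal F_i$ be generated by $R$ and the delays that precede the block $\omega_i$ in this list. By feasibility, $(m_i,u_i)$ is determined by $\mathcal F_i$. The block $\omega_i$ is independent of $\mathcal F_i$ and is $\mathcal F_{i+2}$-measurable. In particular,

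$$\mathbb E\big[\mathbf 1\{m_i=m\}(Y_i,A_i,D_i)\mid\mathcal F_i\big]=\mathbf 1\{m_i=m\}\,v(u_i).\tag{11}$$

Let $\zeta_i\in[0,X_i]$ be one coordinate of $\mathbf 1\{m_i=m\}(Y_i,A_i,D_i)$, and fix an integer $\kappa\ge1$. The variables $\min\{\zeta_i,\kappa\}-\mathbb E[\min\{\zeta_i,\kappa\}\mid\mathcal F_i]$ are bounded martingale differences along even $i$ and along odd $i$. Their averages therefore tend to zero. The part of $\zeta_i$ above $\kappa$ is at most $(X_i-\kappa)^+$, and the $X_i$ are i.i.d. along each parity. Hence, almost surely,

$$\limsup_N\Big|\frac1N\sum_{i=1}^N\big(\zeta_i-\mathbb E[\zeta_i\mid\mathcal F_i]\big)\Big|\le2\,\mathbb E\big[(X_1-\kappa)^+\big].$$

Letting $\kappa\to\infty$ and using (11) gives

$$\frac1N\sum_{i=1}^N\mathbf 1\{m_i=m\}(Y_i,A_i,D_i)=f_m^Nv_m^N+o(1).$$

Substituting this and (10) into (6) proves (7). ∎

### B. Proof of Theorem 1

**Step 1: Lower bound.** Take any feasible policy and a sample path on which Lemma 1 holds. By compactness, $(\mathbf f^N,\mathbf v^N)$ converges along a subsequence to some $(\mathbf f',\mathbf v')$. Since $I_N\ge0$, (7) gives

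$$\sum_mw_m\bar P^m\ \ge\ J(\mathbf f',\mathbf v')\ \ge\ V(\mathbf f').\tag{12}$$

Under $\xi$ we have $\mathbf f'=\mathbf f$ almost surely, so $\bar P_{(\xi,\pi)}\ge V(\mathbf f)$. If $V(\mathbf f)=\infty$, we are done. Otherwise fix a minimizer $\mathbf v$ in (5), and note that every $f_mp_m>0$.

**Step 2: Attainment.** For each $m$ there are controls $u_1^m,u_2^m,\dots$ with

$$\frac1n\sum_{k=1}^nv(u_k^m)\to v_m.$$

Indeed, $v_m$ is a limit of finite convex combinations of points $v(u)$. Draw the $u_k^m$ independently, the $k$-th according to the weights of the $k$-th combination. By the strong law almost every realization works, and we fix one.

Give the $k$-th packet of source $m$ the control $u_k^m$, and never idle. This sampler is causal, by Assumption 1 in the non-preemptive case. It has $\mathbf v^N\to\mathbf v$ and $I_N=0$, so by (7) its PAoI is $V(\mathbf f)$.

**Step 3: Larger values.** Let $x\in(0,\infty]$. Modify this sampler at each square index $i=j^2$, $j\ge1$: set $\Theta_i=\infty$, and after packet $i$ finishes, idle for time $(2j-1)x$, or for time $j^2$ if $x=\infty$. Then $I_N/N\to x$. Only $O(\sqrt N)$ of the first $N$ controls change, so $\mathbf v^N\to\mathbf v$ still holds. By (7), the PAoI is

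$$V(\mathbf f)+x\sum_m\frac{w_m}{f_mp_m},$$

which takes every value in $(V(\mathbf f),\infty]$. ∎

### C. Proof of Theorem 2

Here $p=1$ on $\mathcal K$. With $B=\sum_lw_l/f_l$, we have

$$J(\mathbf f,\mathbf v)=\sum_m(Bf_my_m+w_ma_m).$$

By dominated convergence, $v(\theta)$ is continuous on the compact interval $[0,\infty]$. We can therefore choose

$$\theta^m\in\arg\min_{\theta\in[0,\infty]}\ \big\{Bf_m\,y(\theta)+w_m\,a(\theta)\big\}.\tag{13}$$

A linear function has the same minimum over a compact set as over its closed convex hull. Hence the points $v(\theta^m)$ attain $V(\mathbf f)$, and (8) completes the proof. ∎

### D. Proof of Theorem 3

**Step 1: Rearrangement.** Let $T'$ be an independent copy of $T$. For $\theta\in[0,\infty]$, put

$$h(\theta)=\mathbb E[\min\{C,\theta\}],\quad q(\theta)=\Pr(C\le\theta+T'),\quad c(\theta)=\mathbb E[C\,\mathbf 1\{C\le\theta+T'\}].$$

These functions are bounded, and they are continuous because $C$ has a density. Also, $q$ is nondecreasing.

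Consider a finite convex combination of points $v(u)$. Draw $u$ according to its weights, independently of $T$, and set $\Theta=u(T)$. The combination equals

$$\Big(\mathbb E[T]+\mathbb E[h(\Theta)],\ \ \mathbb E[Tq(\Theta)]+\mathbb E[c(\Theta)],\ \ \mathbb E[q(\Theta)]\Big).\tag{14}$$

Let $F_T$ be the distribution function of $T$, let $\phi$ be the quantile function of $\Theta$, and put $g(t)=\phi(1-F_T(t))$. Then $g$ is nonincreasing. Since $T$ has a density, $F_T(T)$ is uniform, so $g(T)$ has the law of $\Theta$.

Replacing $\Theta$ by $g(T)$ therefore changes only one term of (14), namely

$$\mathbb E[Tq(\Theta)]=\int_0^\infty\!\!\int_0^1\Pr\big(T>t,\ q(\Theta)>x\big)\,dx\,dt.$$

The integrand is at least $\big(\Pr(T>t)+\Pr(q(\Theta)>x)-1\big)^+$. For $g(T)$ this bound is an equality. Indeed, the event $\{q(g(T))>x\}$ says that $T$ lies in an initial interval, so it is either disjoint from $\{T>t\}$ or contains its complement. Thus $v(g)$ has the same $y$ and $p$ as (14), and no larger $a$.

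**Step 2: Passing to the limit.** Let $\mathbf v$ be a minimizer in (5). Write $v_m$ as a limit of finite convex combinations, and apply Step 1 to each of them. By Helly's selection theorem, a sequence of nonincreasing functions into the compact interval $[0,\infty]$ has a pointwise convergent subsequence. Its limit $g^m$ is nonincreasing, and dominated convergence gives

$$y(g^m)=y_m,\qquad p(g^m)=p_m,\qquad a(g^m)\le a_m.$$

Since $J$ is nondecreasing in each $a_m$, the points $v(g^m)$ also attain $V(\mathbf f)$.

**Step 3: Boundedness.** Let $L<\infty$ be the $m$-th ratio in (5) at this minimizer, and replace $g^m$ by $\min\{g^m,L\}$. This does not increase $y_m$, so no other ratio increases. Any packet lost through the change has $C>L$. Hence, if $p_m$ falls by $\delta$, then $a_m$ falls by at least $L\delta$. The numerator of the $m$-th ratio thus remains positive and at most $L$ times its denominator, so this ratio does not increase either. Doing this for each $m$ in turn and applying (8) completes the proof. ∎

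### E. Proof of Proposition 1

**Step 1: Locating the thresholds.** Take the optimal random scheduler of Corollary 1, with vector $\mathbf f$ and thresholds (13). Put $\rho_m=w_m/(Bf_m)$, so that $\rho_1+\rho_2=1$. We have

$$y(\theta)=\mathbb E\big[\max\{C,\min\{C,\theta\}+T\}\big]\in[2,5/2].$$

By (9), $(\rho_1/\rho_2)^2=2y(\theta^1)/y(\theta^2)\in[8/5,5/2]$. Hence $1/3<\rho_2<\rho_1<1$.

The threshold $\theta^m$ minimizes $y(\theta)+\rho_ma(\theta)$. This function is constant for $\theta\ge4$, and its derivative is

$$\Pr(C>\theta)-(1+\rho_m)\Pr(C>\theta+T).$$

At $\theta=0$ the derivative is $1-\frac78(1+\rho_m)<0$. At $\theta=4-x$ with $0<x\le1$, it is $x/4-(1+\rho_m)x^2/8>0$. Therefore $0<\theta^m\le3$ for both sources.

**Step 2: Exchanging labels.** Keep all the generation times of this policy, but treat its source choices as tentative labels $\ell_i$. The events

$$E_1=\{\ell_i=1,\ C_{i-1}>\theta^1\},\qquad E_2=\{\ell_i=2,\ C_{i-1}\le\theta^2\}$$

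are observable at time $s_i$. By Step 1, $\epsilon=\min\{\Pr(E_1),\Pr(E_2)\}>0$. On $E_k$, schedule the other source with probability $\epsilon/\Pr(E_k)$, using an independent coin. In all other cases put $m_i=\ell_i$. The frequencies remain $\mathbf f$.

On $E_2$ the packet does not wait, whereas $\eta=\mathbb E[W_i\mid E_1]>0$. Both events are independent of $(T_i,C_i)$. The exchange therefore lowers $\mathbb E[\mathbf 1\{m_i=1\}A_i]$ by $\epsilon\eta$ and raises $\mathbb E[\mathbf 1\{m_i=2\}A_i]$ by the same amount.

Step 1 of Appendix A still applies, and the summands in (6) are i.i.d. along each parity. By the strong law, the PAoI falls by

$$\epsilon\eta\Big(\frac{w_1}{f_1}-\frac{w_2}{f_2}\Big)=\epsilon\eta B(\rho_1-\rho_2)>0.\qquad∎$$
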